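# A SHARP POROSITY RESULT IN CONVEX MINIMIZATION WITH ONE EXCEPTIONAL SET FOR ALL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We consider the problem $f(x)\to\min$, $x\in C$, where $f$ ranges over a metric space of lower semicontinuous convex functions on a closed convex set $K$ in a reflexive Banach space, and $C$ is the intersection of a decreasing sequence of closed convex sets $C_i\subset K$. For a fixed sequence and for functions with a common coercive minorant, Howlett and Zaslavski proved that outside a σ-porous set of functions the minimizers on $C_i$ converge strongly to the minimizer on $C$. We show that a single exceptional set serves all sequences whose intersection meets the domain of $f$, and that no coercive minorant is needed. Moreover, for every $\alpha<1/2$ this set is a countable union of sets which are all porous with the constant $\alpha$. In general the value $1/2$ cannot be attained. Reflexivity can be replaced by weak compactness of the bounded closed convex subsets of $K$, and for finite-valued functions this condition is necessary.

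## 1. Introduction

Let $X$ be a reflexive Banach space, let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $X$ with nonempty intersection $C_\infty$, and consider the problem

$$f(x)\longrightarrow\min,\quad x\in C_\infty, \tag{1.1}$$

for a convex function $f$. We ask whether the minimizers of $f$ on the sets $C_i$ converge in norm to a unique solution of (1.1). Howlett and Zaslavski showed in [10] that they do for a generic $f$, and in [11] that the exceptional functions form a σ-porous set. For generic well-posedness and porosity in other minimization problems see [4, 6, 9] and the survey [12].

The exceptional set in [11] is built from the sequence $\{C_i\}$, and its porous pieces come with constants which tend to zero. In this paper we construct an exceptional set which works for all sequences at once, and we determine the constants with which it is σ-porous.

We need a version of porosity which records the constant. Let $(Y,d)$ be a metric space, write $B_d(y,r)$ for its closed balls, and let $\alpha\in(0,1]$. We call $E\subset Y$ *α-porous* if there is $r_0>0$ such that for all $y\in Y$ and $r\in(0,r_0]$ some $z\in Y$ satisfies

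$$B_d(z,\alpha r)\subset B_d(y,r)\setminus E. \tag{1.2}$$

A countable union of α-porous sets, all with the same $\alpha$, is called *σ-α-porous*. The σ-porous sets of [11] are the countable unions in which $\alpha$ may vary from piece to piece. This is a form of lower porosity; see [19] for the various notions.

The distinction is substantial. A σ-porous subset of $R^n$ may have Hausdorff dimension $n$. A set which is σ-α-porous for every $\alpha<1/2$ has dimension at most $n-1$, by a theorem of Mattila [14]. Remark 5.1 shows that in spaces of convex functions, too, σ-porosity does not imply σ-α-porosity for any $\alpha$.

## 2. The main results

Let $(X,\|\cdot\|)$ be a real Banach space, let $K\subset X$ be nonempty, closed and convex, and put $K_m=\{x\in K:\|x\|\le m\}$ for $m\in\mathbb N$. Our assumption is the following one, which always holds if $X$ is reflexive.

(H) Each set $K_m$ is weakly compact.

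Fix a nonempty set $D\subset K$ and an arbitrary function $\varphi:K\to R^1\cup\{-\infty\}$. The choice $\varphi\equiv-\infty$ is allowed. Let $\mathcal M$ consist of the convex lower semicontinuous functions $f:K\to R^1\cup\{\infty\}$ which satisfy $f\ge\varphi$ and are finite at some point of $D$. Let $\mathcal M_1$ consist of its finite-valued members and $\mathcal M_2$ of its finite-valued continuous members. Throughout, $\mathcal A$ denotes any one of these three spaces. We write $\operatorname{dom}f=\{x\in K:f(x)<\infty\}$ and $\inf(f;C)=\inf\{f(x):x\in C\}$. We call $f$ *coercive* if all its sublevel sets are bounded.

Put $\theta(t)=t/(1+t)$ for $t\geq0$ and $\theta(\infty)=1$. As in [11], define

$$d_m(f,g)=\sup_{x\in K_m}|f(x)-g(x)|,\qquad d(f,g)=\sum_{m=1}^\infty2^{-m}\theta(d_m(f,g)), \tag{2.1}$$

where $\infty-\infty=0$ and the supremum over the empty set is zero. In particular,

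$$\theta(d_m(f,g))\le2^md(f,g). \tag{2.2}$$

If the requirement of finiteness somewhere on $D$ is dropped, one obtains a complete metric space in which $\mathcal M$ is open and $\mathcal M_1,\mathcal M_2$ are closed. Hence $(\mathcal A,d)$ is a Baire space, and its σ-porous subsets have dense complements.

Let $f\in\mathcal A$. A family of nonempty closed convex sets $C_i\subset K$, $i\in\mathbb N\cup\{\infty\}$, is *admissible for* $f$ if the following conditions hold.

(A$_1$) If $i_k\in\mathbb N$, $i_k\to\infty$, $y_k\in C_{i_k}$ and $y_k\to y$ weakly, then $y\in C_\infty$.

(A$_2$) $\limsup_{i\to\infty}\inf(f;C_i)\le\inf(f;C_\infty)<\infty$.

A decreasing sequence, together with its intersection $C_\infty$, is admissible whenever $C_\infty$ meets $\operatorname{dom}f$. If $f\in\mathcal M_2$, then every sequence which converges to $C_\infty$ in the sense of Mosco [15] is admissible. Indeed, Mosco convergence means that (A$_1$) holds and that each point of $C_\infty$ is a norm limit of points $x_i\in C_i$. This covers, for example, increasing sequences whose union is dense in $C_\infty$.

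For squared Hilbert norms and for certain distance functions, convergence of minimizers along decreasing sequences goes back to Semple [17] and to Israel and Reich [13]. To our knowledge, the strongest earlier result for typical $f$ in the present setting is [11, Theorem 2.1]. There $X$ is reflexive, one decreasing sequence is fixed, $K=C_1$, $D=C_\infty$, and $\varphi$ is real-valued and tends to infinity as $\|x\|\to\infty$. The conclusion is that properties (P$_1$)–(P$_3$) below hold outside a σ-porous set, whose pieces are indexed by $m,n\in\mathbb N$ and have constants of order $2^{-m}/n$. Our main theorem contains this result.

**THEOREM 2.1.** *Assume (H). There is a set $\mathcal F\subset\mathcal A$ such that $\mathcal A\setminus\mathcal F$ is σ-α-porous in $(\mathcal A,d)$ for every $\alpha\in(0,1/2)$, and such that for every $f\in\mathcal F$ and every family $\{C_i\}$ admissible for $f$ the following properties hold.*

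(P$_1$) *The function $f$ has exactly one minimizer $x_f$ on $C_\infty$.*

(P$_2$) *The function $f$ has a minimizer on each $C_i$, and every sequence of such minimizers converges in norm to $x_f$.*

(P$_3$) *Given $\epsilon>0$, there are a neighborhood $U$ of $f$ in $\mathcal A$, $\delta>0$ and $p\in\mathbb N$ such that $\|y-x_f\|\le\epsilon$ whenever $g\in U$, $i\in\{p,p+1,\dots\}\cup\{\infty\}$, $y\in C_i$ and $g(y)\le\inf(g;C_i)+\delta$.*

The next two results show that the range of $\alpha$ and the assumption (H) cannot be improved in general.

**THEOREM 2.2.** *Let $X\neq\{0\}$, let $K=D$ be its closed unit ball, and let $\varphi=0$. Suppose that sets $P_1,P_2,\ldots\subset\mathcal A$ cover all functions in $\mathcal A$ with more than one minimizer on $K$. Then there are $n\in\mathbb N$ and $\alpha\in(0,1/2)$ such that $P_n$ is not α-porous.*

Thus, even for the constant sequence $C_i=K$, Theorem 2.1 fails for $\alpha=1/2$, and the decomposition of $\mathcal A\setminus\mathcal F$ must depend on $\alpha$.

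**THEOREM 2.3.** *If (H) fails, then for every $f\in\mathcal M_1$ there is a decreasing sequence of bounded closed convex subsets of $K$, with nonempty intersection, for which (P$_1$) or (P$_3$) fails.*

Our proof uses the fact that local uniform convexity is inherited by functions which are sufficiently well approximated by sums with a locally uniformly convex term. This idea comes from Asplund's averaging [1] and from the category theorem for norms of Fabian, Zajíček and Zizler [8]. Category results of this kind for convex functions are due to Butnariu, Reich and Zaslavski [5] and to Barshad, Reich and Zaslavski [3]. Conclusions stronger than σ-porosity are known for some exceptional sets in linear spaces [2, 16]. Obtaining large holes by splitting a set according to the approximate value of an auxiliary quantity is in the spirit of Preiss and Zajíček [16]. The new ingredients are the monotonicity estimate in Lemma 3.2 and the porosity estimates of Section 4.

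## 3. Auxiliary results

In Sections 3 and 4 we assume (H). Let $X_0$ be the closed linear span of $K$. It is generated by the weakly compact set $\{0\}\cup\bigcup_m m^{-2}K_m$. Troyanski's theorem [18] states that every weakly compactly generated Banach space has an equivalent locally uniformly rotund norm. Thus $X_0$ has an equivalent norm $|\cdot|$ such that

$$2|x|^2+2|y_k|^2-|x+y_k|^2\to0\quad\Longrightarrow\quad\|y_k-x\|\to0. \tag{3.1}$$

After scaling we may assume that $|x|\le\|x\|$. For $\lambda>0$ and $f\in\mathcal A$ set

$$q(x)=|x|^2,\qquad\mathcal A_\lambda=\{u+\lambda q:u\in\mathcal A\}\subset\mathcal A,\qquad\rho_\lambda(f)=\frac1\lambda\inf_{g\in\mathcal A_\lambda}d(f,g). \tag{3.2}$$

Taking $g=f+\lambda q$ gives $\rho_\lambda(f)\le\sum_m2^{-m}m^2=6$.

Closeness in the metric $d$ says nothing about values at distant points. The first lemma allows us to correct those values.

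**LEMMA 3.1.** *Let $h,u\in\mathcal A$, let $j\ge2$ be an integer, and let $0<L<\infty$ satisfy $d_j(h,u)\le L$. Then there is $\tilde u\in\mathcal A$ such that $\operatorname{dom}\tilde u=\operatorname{dom}h$, $\tilde u=u$ on $K_{j-1}$, and*

$$d_m(h,\tilde u)\le(4(m-j)+3)L\quad\text{for all }m\ge j. \tag{3.3}$$

*Proof of Lemma 3.1.* Put $w(x)=(4(\|x\|-j)+3)L$, and for $x\in K$ define

$$\tilde u(x)=\begin{cases}\max\{u(x),h(x)+w(x)\},&\|x\|<j,\\ h(x)+w(x),&\|x\|>j-1/2.\end{cases} \tag{3.4}$$

On the overlap $w\ge L$, so the two formulas agree. On $K_{j-1}$ we have $w\le-L$, so $\tilde u=u$ there. The functions $u$ and $h$ are finite at the same points of $K_j$. Hence $\operatorname{dom}\tilde u=\operatorname{dom}h$.

Each formula defines a convex lower semicontinuous function, and each is used on a relatively open subset of $K$. Thus $\tilde u$ is lower semicontinuous, and it is continuous if $u$ and $h$ are. On every segment in $\operatorname{dom}h$ it is finite and locally convex, hence convex. Also $\tilde u\ge u$ in the first region and $\tilde u\ge h$ in the second. Therefore $\tilde u\ge\varphi$ and $\tilde u\in\mathcal A$.

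Let $x\in\operatorname{dom}h$. If $\|x\|<j$, then $-L\le\tilde u(x)-h(x)\le3L$. If $j\le\|x\|\le m$, then $0\le\tilde u(x)-h(x)\le(4(m-j)+3)L$. This proves (3.3). □

The next lemma says that $\rho_\lambda$ is almost monotone in $\lambda$, uniformly on $\mathcal A$.

**LEMMA 3.2.** *For every $\epsilon>0$ there is $\Lambda(\epsilon)>0$ such that*

$$\rho_\mu(h)\le\rho_\lambda(h)+\epsilon\quad\text{for all }h\in\mathcal A\text{ and }0<\mu\le\lambda\le\Lambda(\epsilon). \tag{3.5}$$

*Proof of Lemma 3.2.* Put $\tau_k=\sum_{m>k}2^{-m}m^2$. Choose $k\in\mathbb N$ with $203/k+15\tau_k\le\epsilon$, and set $\Lambda(\epsilon)=4^{-k}/(7(k+1))$. Let $h,\mu,\lambda$ be as in (3.5). Consider any $g=u+\lambda q\in\mathcal A_\lambda$ with $\delta:=d(h,g)\le7\lambda$, and write $a_m=d_m(h,g)$.

For $m\le2k$, inequality (2.2) gives $\theta(a_m)\le1/(k+1)$, that is, $a_m\le1/k$. Since $a_m=(1+a_m)\theta(a_m)$, we obtain

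$$\sum_{m=1}^{2k}2^{-m}a_m\le\Big(1+\frac1k\Big)\delta\le\delta+\frac{7\lambda}k\le14\lambda. \tag{3.6}$$

Hence $2^{-j}a_j\le14\lambda/k$ for some $j\in\{k+1,\dots,2k\}$. The number $L=a_j+\lambda j^2$ satisfies

$$d_j(h,u)\le L,\qquad2^{-j}L\le(14/k+\tau_k)\lambda. \tag{3.7}$$

Take $\tilde u$ from Lemma 3.1 and put $\tilde g=\tilde u+\lambda q$. Then $\tilde g=g$ on $K_{j-1}$. Using (3.3), (3.6), (3.7) and $\sum_{n\ge0}2^{-n}(4n+3)=14$, we find that

$$\begin{aligned}\sum_{m=1}^\infty2^{-m}d_m(h,\tilde g)&\le\sum_{m<j}2^{-m}a_m+\sum_{m\ge j}2^{-m}\big[(4(m-j)+3)L+\lambda m^2\big]\\&\le\delta+\frac{7\lambda}k+14\cdot2^{-j}L+\tau_k\lambda\le\delta+\epsilon\lambda.\end{aligned} \tag{3.8}$$

Let $t=\mu/\lambda$. Since $h$ and $\tilde u$ have the same domain, $(1-t)h+t\tilde u\in\mathcal A$. Thus $g_t=(1-t)h+t\tilde g$ belongs to $\mathcal A_\mu$, and $d_m(h,g_t)=t\,d_m(h,\tilde g)$ for all $m$. As $\theta(s)\le s$, inequality (3.8) yields $d(h,g_t)\le t(\delta+\epsilon\lambda)$. Therefore $\rho_\mu(h)\le\delta/\lambda+\epsilon$.

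Finally, since $\rho_\lambda(h)\le6$, the infimum of $\delta/\lambda$ over the functions $g$ considered is $\rho_\lambda(h)$. □

By Lemma 3.2 the limit $\omega(f)=\lim_{\lambda\to0^+}\rho_\lambda(f)$ exists for every $f\in\mathcal A$, and

$$\omega(f)\le\rho_\lambda(f)+\epsilon\quad\text{whenever }0<\lambda\le\Lambda(\epsilon). \tag{3.9}$$

For a convex function $f$ and $x,y\in\operatorname{dom}f$ put

$$\Gamma_f(x,y)=\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\ge0.$$

**LEMMA 3.3.** *Let $f\in\mathcal A$ and $\omega(f)=0$. If $x\in\operatorname{dom}f$, if $\{y_k\}$ is a bounded sequence in $\operatorname{dom}f$, and if $\Gamma_f(x,y_k)\to0$, then $\|y_k-x\|\to0$.*

*Proof of Lemma 3.3.* Choose $m$ so that $K_m$ contains $x$ and all $y_k$. There are $g_\lambda\in\mathcal A_\lambda$ with $d(f,g_\lambda)/\lambda\to0$ as $\lambda\to0^+$. By (2.2), $d_m(f,g_\lambda)/\lambda\to0$ as well. For small $\lambda$ we have

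$$\lambda\Gamma_q(x,y_k)\le\Gamma_{g_\lambda}(x,y_k)\le\Gamma_f(x,y_k)+2d_m(f,g_\lambda). \tag{3.10}$$

Divide by $\lambda$, let $k\to\infty$, and then let $\lambda\to0^+$. This gives $\Gamma_q(x,y_k)\to0$, and (3.1) applies. □

**PROPOSITION 3.4.** *Let $f\in\mathcal A$ be coercive with $\omega(f)=0$. Then (P$_1$)–(P$_3$) hold for every family admissible for $f$.*

*Proof of Proposition 3.4.* By (H), the sublevel sets of $f$ are weakly compact. Hence $f$ has a minimizer on each $C_i$. Fix a minimizer $x_f$ on $C_\infty$ and put $v=f(x_f)<\infty$. We claim that

$$i_k\in\{k,k+1,\dots\}\cup\{\infty\},\quad y_k\in C_{i_k},\quad\limsup_{k\to\infty}f(y_k)\le v\quad\Longrightarrow\quad\|y_k-x_f\|\to0. \tag{3.11}$$

Apart from finitely many terms, $\{y_k\}$ lies in a sublevel set of $f$. So every subsequence has a further subsequence which converges weakly to some $y$. By (A$_1$) and the weak closedness of $C_\infty$, we have $y\in C_\infty$. Along this subsequence weak lower semicontinuity gives

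$$\limsup\Gamma_f(x_f,y_k)\le v-f\Big(\frac{x_f+y}2\Big)\le0.$$

By Lemma 3.3 the subsequence converges in norm to $x_f$. This proves (3.11).

Property (P$_1$) follows by applying (3.11) to constant sequences in $C_\infty$. Property (P$_2$) follows from (3.11) and (A$_2$).

Suppose that (P$_3$) fails for some $\epsilon>0$. Then there are $g_k\to f$ in $\mathcal A$, indices $i_k\in\{k,k+1,\dots\}\cup\{\infty\}$ and points $y_k\in C_{i_k}$ with

$$g_k(y_k)\le\inf(g_k;C_{i_k})+1/k,\qquad\|y_k-x_f\|>\epsilon.$$

Let $z_k$ minimize $f$ on $C_{i_k}$. By (A$_2$) and (3.11), $\limsup f(z_k)\le v$ and $z_k\to x_f$. For large $k$ the segment $[z_k,y_k]\subset C_{i_k}$ therefore contains a point $w_k$ with $\|w_k-x_f\|=\epsilon$. By convexity $g_k(w_k)\le g_k(z_k)+1/k$. Fix an integer $m\ge\|x_f\|+\epsilon$. For large $k$ both $z_k$ and $w_k$ lie in $K_m$, so

$$f(w_k)\le f(z_k)+1/k+2d_m(f,g_k).$$

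Thus $\limsup f(w_k)\le v$, and (3.11) gives $w_k\to x_f$. This is a contradiction. □

To treat functions which are not coercive, put $b_m(f)=\inf(f;K_m)$. These numbers are finite for large $m$, because $f$ has a continuous affine minorant and a nonempty domain. When $b_m(f)$ is finite, put $\Delta_m(f)=b_{m+1}(f)-b_m(f)$. Clearly $|b_m(f)-b_m(g)|\le d_m(f,g)$.

**LEMMA 3.5.** *Let $f\in\mathcal A$ and $b_n(f)<\infty$. Then $\Delta_n(f)\le\Delta_{n+1}(f)\le\cdots\le0$. If $f$ is not coercive, then*

$$b_m(f)=\inf\{f(x):x\in K,\ \|x\|=m\}\quad\text{for all }m\ge n. \tag{3.12}$$

*Proof of Lemma 3.5.* The sequence $b_m(f)$ is nonincreasing. The midpoint of a point of $K_m$ and a point of $K_{m+2}$ lies in $K_{m+1}$. Hence $2b_{m+1}(f)\le b_m(f)+b_{m+2}(f)$, which proves the first assertion.

Suppose that $f(z_k)\le M<\infty$ and $\|z_k\|\to\infty$. Let $x\in K_m\cap\operatorname{dom}f$. For large $k$ there is $t_k\in[0,1]$ such that $x_k=x+t_k(z_k-x)$ has norm $m$. Then $t_k\le2m/\|z_k-x\|\to0$, and $f(x_k)\le(1-t_k)f(x)+t_kM\to f(x)$. This proves (3.12). □

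## 4. Proof of the main result

We estimate separately the two sets of functions to which Proposition 3.4 does not apply. Fix $\alpha\in(0,1/2)$.

**LEMMA 4.1.** *The set $\{f\in\mathcal A:\omega(f)>0\}$ is σ-α-porous.*

*Proof of Lemma 4.1.* Put $\eta=(1-2\alpha)/(1+2\alpha)\in(0,1)$, so that $\alpha=(1-\eta)/(2+2\eta)$. For rational numbers $c>0$ and $\lambda\in(0,\Lambda(\eta c)]$ define

$$E_{c,\lambda}=\{f\in\mathcal A:\omega(f)>c,\ \rho_\lambda(f)<(1+\eta)c\}. \tag{4.1}$$

If $\omega(f)>0$, we can choose $c$ with $c<\omega(f)<(1+\eta)c$, and then $f\in E_{c,\lambda}$ for all small rational $\lambda$. So it suffices to show that each $E_{c,\lambda}$ is α-porous.

Let $y\in\mathcal A$ and $0<r\le\eta c\lambda$. If $B_d(y,r)$ misses $E_{c,\lambda}$, then (1.2) holds with $z=y$. Otherwise

$$\rho_\lambda(y)<(1+\eta)c+r/\lambda\le(1+2\eta)c.$$

Put $\mu=r/((2+2\eta)c)$, and note that $\mu\le\lambda$. Lemma 3.2 gives $\rho_\mu(y)<(1+3\eta)c$. Hence there is $z\in\mathcal A_\mu$ with

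$$d(y,z)<(1+3\eta)c\mu=(1-\alpha)r. \tag{4.2}$$

In particular $B_d(z,\alpha r)\subset B_d(y,r)$. If $h\in B_d(z,\alpha r)$, then $\rho_\mu(h)\le\alpha r/\mu=(1-\eta)c$. By (3.9) we get $\omega(h)\le c$, so $h\notin E_{c,\lambda}$. □

**LEMMA 4.2.** *The set of all $f\in\mathcal A$ which are not coercive is σ-α-porous.*

*Proof of Lemma 4.2.* Choose $T\in\mathbb N$ and then $\eta>0$ so that

$$\kappa:=2^{1-T}+2\eta(T+2)<(1-2\alpha)/4. \tag{4.3}$$

For rational $c$ and $n\in\mathbb N$, let $Z_{c,n}$ be the set of noncoercive $f\in\mathcal A$ such that

$$b_n(f)<\infty,\qquad c-\eta\le\Delta_m(f)\le c\quad\text{for all }m\ge n. \tag{4.4}$$

By Lemma 3.5 the sequence $\Delta_m(f)$ increases to a finite limit, so these sets cover all noncoercive functions. We show that each $Z_{c,n}$ is α-porous.

For $t\ge0$ put $\Phi(t)=\sum_{m>t}2^{-m}\theta(m-t)$. This function is continuous. If $j$ is the integer part of $t$, then $\theta(m-t)\ge1/2$ for $m\ge j+2$, and so

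$$2^{-j-2}\le\Phi(t)\le2^{-j}. \tag{4.5}$$

By (2.2), we can choose $r_0\in(0,2\Phi(n+T)]$ so small that $d(f,g)\le r_0$ implies $d_{n+1}(f,g)\le\eta/2$.

Let $y\in\mathcal A$ and $0<r\le r_0$. As before, we may assume that $B_d(y,r)$ meets $Z_{c,n}$. Then $b_n(y)$ is finite and $\Delta_n(y)\ge c-2\eta$. By Lemma 3.5,

$$\Delta_m(y)\ge c-2\eta\quad\text{for all }m\ge n. \tag{4.6}$$

Choose $t\ge n+T$ with $\Phi(t)=r/2$. Let $j$ be the integer part of $t$, put $l=j-T\ge n$, and define $z\in\mathcal A$ by

$$z(x)=y(x)+\max\{\|x\|-t,0\},\quad x\in K.$$

Then $d(y,z)\le\Phi(t)=r/2$, and hence $B_d(z,\alpha r)\subset B_d(y,r)$.

Suppose that $h\in Z_{c,n}\cap B_d(z,\alpha r)$. By (4.5), $d(z,h)\le2^{-j}$. Thus (2.2) gives $\theta(d_l(z,h))\le2^{-T}$, and so $d_l(z,h)\le2^{1-T}$. Since $z=y$ on $K_l$, it follows from (4.4) and (4.6) that

$$b_m(y)-b_m(h)\ge-2^{1-T}-2\eta(m-l)\quad\text{for all }m\ge l. \tag{4.7}$$

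Let $m>j$. On the set $\{x\in K:\|x\|=m\}$ we have $z\ge b_m(y)+m-t$, while the infimum of $h$ is $b_m(h)$ by (3.12). Hence

$$d_m(z,h)\ge m-t-2^{1-T}-2\eta(m-l).$$

The function $\theta$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, and $\sum_{m>j}2^{-m}(m-l)=2^{-j}(T+2)$. Summing over $m>j$ and using (4.5) and (4.3), we obtain

$$d(z,h)\ge\Phi(t)-2^{-j}\kappa\ge(1-4\kappa)\Phi(t)>\alpha r.$$

This contradiction proves (1.2) for $Z_{c,n}$. □

*Proof of Theorem 2.1.* Put

$$\mathcal F=\{f\in\mathcal A:f\text{ is coercive and }\omega(f)=0\}. \tag{4.8}$$

This definition involves neither $\alpha$ nor a family $\{C_i\}$. By Lemmas 4.1 and 4.2, the set $\mathcal A\setminus\mathcal F$ is σ-α-porous for each $\alpha\in(0,1/2)$. By Proposition 3.4, properties (P$_1$)–(P$_3$) hold for each $f\in\mathcal F$ and each family admissible for $f$. □

## 5. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Here $d(f,g)=\theta(\|f-g\|_\infty)$, where $\|\cdot\|_\infty$ is the supremum norm on $K$. Let $E$ be the set of bounded $f\in\mathcal A$ such that

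$$f(x)=\inf(f;K)>0\quad\text{whenever }\|x\|\le1/2.$$

This is a nonempty relatively open subset of a closed set in the Banach space of bounded functions on $K$, and so it is a Baire space. It is covered by the sets $P_n$. Hence there are $n$ and a nonempty relatively open set $V\subset E$ in which $P_n\cap V$ is dense.

Take $f_0\in V$. For small $\epsilon>0$ put $c=\inf(f_0;K)+\epsilon$; then $f=\max\{f_0,c\}$ belongs to $V$. As $f_0$ is convex and bounded, there is $\tau\in(0,1/2)$ such that $f_0(x)\le c$ for $\|x\|\le1/2+\tau$. At these points $f(x)=c=\inf(f;K)$. Put $\kappa=2/(2+\tau)<1$.

We claim that if $g\in\mathcal A$ and $s:=\|g-f\|_\infty<c$, then

$$\|h-g\|_\infty\le\kappa s\quad\text{for some }h\in E. \tag{5.1}$$

Put $\mu=\inf(g;K)\ge c-s>0$ and $M=\sup\{g(x):\|x\|\le1/2\}$. If $\|x\|\le1/2$ and $x''\in K$, then $x'=x+(\tau/2)(x-x'')$ has norm at most $1/2+\tau$, and $x=\kappa x'+(1-\kappa)x''$. Therefore $M\le\kappa(c+s)+(1-\kappa)\mu$, which gives $M-\mu\le2\kappa s$. The function $h=\max\{g,M\}-(M-\mu)/2$ belongs to $E$ and satisfies (5.1).

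Now suppose that $P_n$ is α-porous. For small $r>0$ there is $g\in\mathcal A$ with $B_d(g,\alpha r)\subset B_d(f,r)\setminus P_n$. In the supremum norm these balls have radii $a=\alpha r/(1-\alpha r)$ and $b=r/(1-r)$. Put $s=\|g-f\|_\infty\le b$. If $2b<c$, then both $g+a$ and $g-a$ belong to $\mathcal A$, and hence to $B_d(f,r)$. Consequently $s+a\le b$.

The function $h$ from (5.1) is within $2b$ of $f$, so it lies in $V$ when $r$ is small. It is then a limit of points of $P_n$, and cannot be an interior point of $B_d(g,\alpha r)$. Thus $a\le\kappa s\le\kappa(b-a)$. Since $a/b\to\alpha$ as $r\to0$, we conclude that

$$\alpha\le\frac\kappa{1+\kappa}<\frac12.$$

The number $\kappa$ does not depend on $\alpha$, so the theorem follows. □

*Remark 5.1.* In the space of Theorem 2.2, σ-porosity alone gives no common constant. For $\gamma\in(0,1)$, let $Z\subset[1,2]$ be the Cantor set obtained by repeatedly removing open middle intervals of relative length $\gamma$. Let $H_\gamma$ consist of the bounded $f\in\mathcal A$ with $\inf(f;K)\in Z$. By adding constants one sees that $f\mapsto\inf(f;K)$ maps each small supremum-norm ball near $H_\gamma$ onto an interval of the same radius. Hence $H_\gamma$ is porous, because $Z$ is.

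If $H_\gamma$ is σ-α-porous, then by Baire's theorem one of the pieces is dense in a relatively open neighborhood of some $f\in H_\gamma$. Apply (1.2) to balls centered at functions $f+\text{const}$ which are mapped onto the short construction intervals containing $\inf(f;K)$. The interiors of the resulting holes are mapped into gaps of $Z$, and so $\alpha\le\gamma$. Thus $\bigcup_{k\ge2}H_{1/k}$ is σ-porous but is not σ-α-porous for any $\alpha$.

*Proof of Theorem 2.3.* Suppose that $K_m$ is not weakly compact, and let $f\in\mathcal M_1$. The closed sets $\{f\le n\}$ cover $K$. By Baire's theorem there are $x_0\in K$ and $\rho>0$ such that $f$ is bounded above on $S=\{x\in K:\|x-x_0\|\le\rho\}$. For small $t>0$ the set $S$ contains the closed convex set $x_0+t(K_m-x_0)$. Hence $S$ is not weakly compact.

If $f$ is constant on $S$, then (P$_1$) fails for $C_i=S$. Otherwise put $M=\sup_Sf$, choose $b\in S$ with $f(b)<M$, and choose $a\in S$ with

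$$f(a)>v:=(M+f(b))/2.$$

Šmulian's theorem [7, Theorem V.6.2] states that a closed convex set is weakly compact if and only if every decreasing sequence of its nonempty closed convex subsets has nonempty intersection. So there are nonempty closed convex sets $S\supset S_1\supset S_2\supset\cdots$ with empty intersection. The sets $A_i=(S_i+b)/2$ have the same properties, and $f\le v$ on each of them. Put

$$C_i=\{(1-t)a+tx:t\in[0,1],\ x\in A_i\}.$$

These sets are bounded and convex, and they decrease.

Suppose that $(1-t_k)a+t_kx_k\to y$, where $x_k\in S$ and $t_k\to t$. If $t=0$, then $y=a$. If $t>0$, then $\{x_k\}$ converges. Taking $x_k\in A_i$ shows that $C_i$ is closed. Taking $x_k\in A_k$ shows that $C_\infty=\{a\}$.

Thus $x_f=a$, while $-\infty<\inf(f;C_i)\le v$ for all $i\in\mathbb N$. Choose $y_i\in C_i$ with $f(y_i)\le\inf(f;C_i)+1/i$. Property (P$_3$) would give $y_i\to a$, and then $f(a)\le v$ by lower semicontinuity. This contradicts the choice of $a$. □
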